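# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE DIRECT ESTIMATOR IN A PROPORTIONAL ADDITIVE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang (2002) gave a normal limit for a direct local polynomial estimator of degree $p$ in an additive model with $d$ proportional components. I derive this limit from a single characteristic function calculation. The setting is his: i.i.d. data, known coefficients with nonzero sum, the same or weaker smoothness, and a design density that is positive at the diagonal point of estimation. All bandwidths with $h\to0$ and $nh^d\to\infty$ are covered if the bias constant is corrected by a nonrandom $O(h)$ term. The correction can be dropped when $nh^{2p+d+4}\to0$. An example shows that it cannot always be dropped, so the original statement needs a bandwidth restriction. A second example disproves the oracle property stated for the associated one-step estimator.

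**Key words and phrases:** Additive model, characteristic function, equivalent kernel, local polynomial, one-step backfitting, population least squares.

## 1. Introduction

In the GARCH$(1,1)$ model of Bollerslev (1986), past returns act on volatility through one quadratic function, with geometrically decreasing weights. Hafner (1998) left this function unspecified. Keeping $d$ lags leads to the proportional additive model

$$Y=m(\mathbf X)+\sigma(\mathbf X)\epsilon,\qquad m(\mathbf X)=c_1g(X_1)+\cdots+c_dg(X_d),\tag{1.1}$$

where $c_1=1$, and $\epsilon$ has mean 0, has variance 1 and is independent of $\mathbf X=(X_1,\ldots,X_d)$. Carroll, Härdle and Mammen (2002) estimated $g$ from preliminary additive fits. Yang (2002) estimated $g(x)$ directly, by one weighted regression near the diagonal point $(x,\ldots,x)$. His main result, Theorem 1 of that paper, is the asymptotic normality of this estimator and of the corresponding derivative estimators.

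Yang's proof follows the usual scheme for local polynomials; see Fan and Gijbels (1996) and, for dependent data, Hallin, Lu and Tran (2004). The scheme has four parts: a law of large numbers for the Gram matrix, an approximation of a random bias sum, a variance calculation, and a central limit theorem for a triangular array.

The random bias sum disappears if one centers at the population least squares fit. This idea goes back at least to White (1980), and to Hjort and Jones (1996) for kernel methods. The closest recent uses I know are Holzmann and Meister (2026), for density ratios, and Yüzbaşı and Küçükarslan Yüzbaşı (2026), for weighted regression. Both still calculate a variance separately, and the latter then applies the Lindeberg–Feller and Slutsky theorems.

I use the same centering, and then apply the classical characteristic function proof of the central limit theorem to the Gram matrix and the score *together*. The three remaining parts of the scheme become one application of dominated convergence. No variance bound, Lindeberg condition or entrywise evaluation of kernel moments is needed, and the errors need only two moments. The ingredients are classical, and the saving comes from this way of combining them.

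Yang's theorem cannot be proved exactly as printed, because it is false for some slowly decreasing bandwidths. Under the assumptions in the Appendix, I prove a version valid for all of his bandwidths, and I obtain his conclusion in precisely the cases where it is true. Throughout, the data are i.i.d. and the $c_\alpha$ are known. His Theorem 3, on unknown coefficients, is not considered.

Section 2 states the limit theorem. Section 3 explains why Yang's Theorem 2, on one-step backfitting, cannot be proved as well. Section 4 gives two counterexamples. The Appendix lists the assumptions and contains the proofs.

## 2. The Direct Estimator

Let $(\mathbf X_j,Y_j)$, $j=1,\ldots,n$, be i.i.d. observations from (1.1). Fix a degree $p\ge1$ and a point $x$, and put $\mathbf x=(x,\ldots,x)$. Given a univariate kernel $K$, define for $\mathbf u\in R^d$

$$K(\mathbf u)=\prod_{\alpha=1}^dK(u_\alpha),\qquad \psi_\lambda(\mathbf u)=\sum_{\alpha=1}^dc_\alpha u_\alpha^\lambda,\qquad \psi=(\psi_0,\ldots,\psi_p)'.$$

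Put $\mathbf U_j=(\mathbf X_j-\mathbf x)/h$. Let $Z$ be the matrix with rows $\psi(\mathbf U_j)'$, let $W=\mathrm{diag}\{K(\mathbf U_j)/(nh^d)\}$, and let $\mathbf Y=(Y_1,\ldots,Y_n)'$. Yang's estimators are

$$\widehat{g^{(\lambda)}}(x)=\lambda!\,h^{-\lambda}E_\lambda'\widehat\theta,\qquad \widehat\theta=(Z'WZ)^{-1}Z'W\mathbf Y,\tag{2.1}$$

where $E_0,\ldots,E_p$ are the coordinate vectors of $R^{p+1}$. Write $\widehat g$ for the case $\lambda=0$, and set $\widehat\theta=0$ if $Z'WZ$ is singular.

With $S=\int K\psi\psi'$, which is shown below to be invertible, the equivalent kernel is $K_\lambda^*=E_\lambda'S^{-1}\psi K$. Denoting the density of $\mathbf X$ by $\varphi$, Yang's bias and variance constants are

$$b_\lambda(x)=\frac{\lambda!\,g^{(p+1)}(x)}{(p+1)!}\int K_\lambda^*\psi_{p+1},\qquad v_\lambda(x)=\frac{(\lambda!)^2\|K_\lambda^*\|_2^2\,\sigma^2(\mathbf x)}{\varphi(\mathbf x)}.\tag{2.2}$$

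**Theorem 1.** *Assume* A1–A5 *of the Appendix, and let $h\to0$ and $nh^d\to\infty$. Then $Z'WZ$ is invertible with probability tending to one. For each $0\le\lambda\le p$, the nonrandom numbers $b_{\lambda,h}(x)$ defined in* (A.3) *satisfy $b_{\lambda,h}(x)=b_\lambda(x)+O(h)$, and*

$$\sqrt{nh^{2\lambda+d}}\left\{\widehat{g^{(\lambda)}}(x)-g^{(\lambda)}(x)-h^{p+1-\lambda}b_{\lambda,h}(x)\right\}\xrightarrow{D}N\{0,v_\lambda(x)\}.\tag{2.3}$$

**Corollary 1.** *Under the conditions of Theorem 1,*

$$\sqrt{nh^{2\lambda+d}}\left\{\widehat{g^{(\lambda)}}(x)-g^{(\lambda)}(x)-h^{p+1-\lambda}b_\lambda(x)\right\}\xrightarrow{D}N\{0,v_\lambda(x)\}\tag{2.4}$$

*if and only if $nh^{2p+d+2}\{b_{\lambda,h}(x)-b_\lambda(x)\}^2\to0$. In particular,* (2.4) *holds whenever $nh^{2p+d+4}\to0$.*

Yang states (2.4) for odd $p-\lambda$, with $h\to0$ and $nh^{2\lambda+d}\to\infty$. The parity restriction is unnecessary, and $nh^d\to\infty$ suffices for every $\lambda$. An upper restriction on $h$ is needed, however, as Example 1 shows. The condition $nh^{2p+d+4}\to0$ admits his optimal order $h\asymp n^{-1/(2p+d+2)}$ and all smaller orders.

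## 3. The One-Step Estimator

Let $w_1,\ldots,w_n$ be the weights at $x$ of the ordinary local polynomial smoother of degree $p$, based on $X_{11},\ldots,X_{n1}$, with bandwidth $h_1=Cn^{-1/(2p+3)}$. The oracle smoother and its feasible version are

$$g_1(x)=\sum_{k}w_k\Big\{Y_k-\sum_{\alpha=2}^dc_\alpha g(X_{k\alpha})\Big\},\qquad \widehat g_1(x)=\sum_{k}w_k\Big\{Y_k-\sum_{\alpha=2}^dc_\alpha\widehat g(X_{k\alpha})\Big\},$$

where the sums run over $k$ with $w_k\ne0$. Let $\Omega_n$ be the event that all matrices inverted in computing $\widehat g_1(x)$ are nonsingular.

Theorem 2 of Yang (2002) asserts that $\widehat g_1(x)$ has the same normal limit as $g_1(x)$, at rate $\sqrt{nh_1}$, when $nh^d\to\infty$ and $h/h_1\to0$. The obstacle is that the whole curve $\widehat g$ depends only on observations near the diagonal. There are $O_p(nh^{d-1})$ of these, which for $d\ge2$ is of smaller order than $nh_1$.

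**Theorem 2.** *Let $d\ge2$, and assume* A1, A5 *and $c_2+\cdots+c_d\ne0$. Suppose that $\varphi$ is bounded with compact support, $\sigma\equiv\sigma_0>0$, $\epsilon$ is standard normal, and $P(\Omega_n)\to1$. If $h/h_1\to0$, then $\sqrt{nh_1}\,|\widehat g_1(x)-g_1(x)|\to\infty$ in probability.*

Example 2 satisfies these hypotheses together with all of Yang's.

## 4. Examples

**Example 1.** Take $p=1$, $\lambda=0$, $x=0$, $\sigma\equiv1$ and $g(t)=|t|^3$, so that $g''$ is Lipschitz and $b_0(0)=0$. Let $K$ be symmetric. Let $\varphi$ be a product of Lipschitz densities that are constant and positive near 0.

Then $S$ is diagonal, and (A.1) and (A.3) give $b_{0,h}(0)=h\int|u|^3K(u)\,du$ for small $h$. By Corollary 1, (2.4) holds if and only if $nh^{d+6}\to0$, which is the condition $nh^{2p+d+4}\to0$ for $p=1$. The bandwidth $h=n^{-1/(d+7)}$ is allowed in Yang's Theorem 1, yet it sends the left side of (2.4) to infinity in probability.

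**Example 2.** Take $d=2$, $p=1$, $c_1=c_2=1$, $g\equiv0$, $x=0$, $\sigma\equiv1$ and standard normal errors. Let $K(u)=\frac34(1-u^2)_+$, $h_1=n^{-1/5}$, $h=n^{-1/4}$ and

$$\varphi(u_1,u_2)=\tfrac12(1-|u_1|/2)_+\,(1-|u_2-u_1|)_+ .$$

Yang's assumptions hold with estimation set $A=[-3/2,3/2]$. For large $n$, $w_k\neq0$ implies $X_{k2}\in A$.

To check that $P(\Omega_n)\to1$, consider the $O(1/h)$ squares $[lh/4,(l+1)h/4)^2$, $l$ an integer, that lie in $[-7/4,7/4]^2$. Each has probability at least $\kappa h^2$ for some fixed $\kappa>0$. All of them therefore contain an observation, except with probability $O(h^{-1}e^{-\kappa nh^2})\to0$. For large $n$, every window $(t-h,t+h)^2$ with $t\in A$ contains two such squares. The two observations in them differ both in $X_{j1}+X_{j2}$ and in $X_{j1}$. Hence $Z'WZ$ is nonsingular at every $t\in A$, and so is the univariate Gram matrix at 0.

Theorem 1 with $d=1$ gives $\sqrt{nh_1}\,g_1(0)=O_p(1)$. Theorem 2 then gives $\sqrt{nh_1}\,|\widehat g_1(0)|\to\infty$ in probability, contradicting Yang's Theorem 2.

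## Appendix

The assumptions are as follows.

A1: *The kernel $K$ is a continuous probability density with compact support.*

A2: *Near $x$, the derivative $g^{(p+1)}$ exists and is Lipschitz.*

A3: *The function $\sigma\ge0$ is continuous at $\mathbf x$.*

A4: *The density $\varphi$ is Lipschitz in a neighborhood of $\mathbf x$, and $\varphi(\mathbf x)>0$.*

A5: *The sum $\bar c=c_1+\cdots+c_d$ is nonzero.*

These follow from Yang's A1–A4 and A6, apart from $\varphi(\mathbf x)>0$, which his formula for $v_\lambda(x)$ presupposes.

Two standard results on weak convergence are used (van der Vaart (1998), Theorems 2.13 and 2.3). By Lévy's continuity theorem, random vectors converge in distribution if their characteristic functions converge pointwise to that of the limit. By the continuous mapping theorem, such convergence is preserved by a map that is almost surely continuous under the limit law.

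**Proof of Theorem 1.** Put $N=nh^d$. For $f=m,\sigma,\varphi$, write $f_h(\mathbf u)=f(\mathbf x+h\mathbf u)$, so that $\mathbf U_j$ has density $h^d\varphi_h$. All integrals are over the support of $K(\mathbf u)$, and all $O(\cdot)$ terms are uniform there.

*Step 1: the population fit.* The matrix $S$ is positive definite. Indeed, if $z'Sz=0$, the polynomial $z'\psi$ vanishes on the open set $\{K>0\}$, and hence everywhere. On the diagonal this reads $\bar c\sum_\lambda z_\lambda s^\lambda=0$ for all real $s$, so $z=0$.

Since $\varphi_h=\varphi(\mathbf x)+O(h)$, one can define, for small $h$,

$$\theta_h=\Big(\int K\psi\psi'\varphi_h\Big)^{-1}\int K\psi\,m_h\varphi_h,\qquad r_h=m_h-\psi'\theta_h.\tag{A.1}$$

By construction,

$$\int K\psi\,r_h\,\varphi_h=0.\tag{A.2}$$

Define $b_{\lambda,h}(x)$ by

$$\lambda!\,h^{-\lambda}E_\lambda'\theta_h=g^{(\lambda)}(x)+h^{p+1-\lambda}b_{\lambda,h}(x).\tag{A.3}$$

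Let $\tau_\lambda=h^\lambda g^{(\lambda)}(x)/\lambda!$ and $\tau=(\tau_0,\ldots,\tau_p)'$. Taylor's formula gives $m_h=\psi'\tau+\tau_{p+1}\psi_{p+1}+O(h^{p+2})$. Substituting this and $\varphi_h=\varphi(\mathbf x)+O(h)$ in (A.1) yields

$$\theta_h=\tau+\tau_{p+1}S^{-1}\int K\psi\,\psi_{p+1}+O(h^{p+2}).$$

Therefore $b_{\lambda,h}(x)=b_\lambda(x)+O(h)$ and $r_h=O(h^{p+1})$.

*Step 2: one characteristic function.* Put $\widehat S=Z'WZ$ and $T=\sqrt N\,Z'W(\mathbf Y-Z\theta_h)$. Whenever $\widehat S$ is invertible,

$$\sqrt N(\widehat\theta-\theta_h)=\widehat S^{-1}T.\tag{A.4}$$

Fix a real matrix $B$ and a real vector $t$, and set

$$a(\mathbf u)=K\,\psi'B\psi,\qquad \xi_h(\mathbf u,\epsilon)=K\,t'\psi\,(r_h+\sigma_h\epsilon).$$

Then $\mathrm{tr}(B\widehat S)+t'T$ is the sum of the $n$ i.i.d. variables $a(\mathbf U_j)/N+\xi_h(\mathbf U_j,\epsilon_j)/\sqrt N$, each of which vanishes when $K(\mathbf U_j)=0$. Since $h^d=N/n$,

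$$E\exp\big[\mathrm i\{\mathrm{tr}(B\widehat S)+t'T\}\big]=\Big(1+\frac{J_n}{n}\Big)^n,\qquad J_n=\int N\,E\big(e^{\mathrm ia/N+\mathrm i\xi_h/\sqrt N}-1\big)\,\varphi_h,\tag{A.5}$$

where the last expectation is over $\epsilon$. By (A.2) and $E\epsilon=0$, one has $\int(E\xi_h)\varphi_h=0$. Subtracting $\mathrm i\sqrt N$ times this zero gives $J_n=\int(EF_n)\varphi_h$, with

$$F_n=e^{\mathrm i\xi_h/\sqrt N}\,N\big(e^{\mathrm ia/N}-1\big)+N\big(e^{\mathrm i\xi_h/\sqrt N}-1-\mathrm i\xi_h/\sqrt N\big).$$

The inequalities $|e^{\mathrm iy}-1|\le|y|$ and $|e^{\mathrm iy}-1-\mathrm iy|\le y^2/2$ show that $|F_n|\le|a|+\xi_h^2/2$, which is at most a constant times $1+\epsilon^2$. Since $N\to\infty$, $r_h\to0$ and $\sigma_h\to\sigma(\mathbf x)$, one has pointwise

$$F_n\to\mathrm ia-\tfrac12(K\,t'\psi)^2\sigma^2(\mathbf x)\epsilon^2 .$$

By dominated convergence,

$$J_n\to J=\varphi(\mathbf x)\big\{\mathrm i\,\mathrm{tr}(BS)-\tfrac12\sigma^2(\mathbf x)\,t'Vt\big\},\qquad V=\int K^2\psi\psi'.$$

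Thus the characteristic function (A.5) tends to $e^J$. By Lévy's theorem, $(\widehat S,T)$ converges in distribution to $(\varphi(\mathbf x)S,G)$, where $G\sim N\{0,\varphi(\mathbf x)\sigma^2(\mathbf x)V\}$.

The limit matrix is constant and invertible, so $\widehat S$ is invertible with probability tending to one. By (A.4) and the continuous mapping theorem,

$$\sqrt N(\widehat\theta-\theta_h)\xrightarrow{D}N\big\{0,\ \sigma^2(\mathbf x)\varphi(\mathbf x)^{-1}S^{-1}VS^{-1}\big\}.$$

Multiply by $\lambda!E_\lambda'$, and use (A.3) and $E_\lambda'S^{-1}VS^{-1}E_\lambda=\|K_\lambda^*\|_2^2$. This is (2.3). ∎

**Proof of Corollary 1.** The left sides of (2.4) and (2.3) differ by the nonrandom number $\sqrt{nh^{2p+d+2}}\{b_{\lambda,h}(x)-b_\lambda(x)\}$. A nonrandom shift preserves a limit law if and only if it tends to zero. The last assertion follows from $b_{\lambda,h}(x)-b_\lambda(x)=O(h)$. ∎

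**Proof of Theorem 2.** Work on $\Omega_n$, an event determined by the design. Write $\widehat g(t)=\sum_j\ell_j(t)Y_j$ at each point $t$ where it is needed. The first column of $Z$ is constant and equal to $\bar c$, so $\sum_j\ell_j(t)=1/\bar c$. In the same way, $\sum_kw_k=1$.

Given the design, $g_1(x)-\widehat g_1(x)$ is normal with variance $\sigma_0^2\sum_jq_j^2$, where

$$q_j=\sum_kw_k\sum_{\alpha=2}^dc_\alpha\ell_j(X_{k\alpha}),\qquad \sum_jq_j=\rho:=\frac{c_2+\cdots+c_d}{\bar c}\ne0.$$

Let $[-L,L]$ contain the support of $K$. Then $\ell_j(t)=0$ unless every coordinate of $\mathbf X_j$ is within $Lh$ of $t$. Hence $q_j=0$ unless $\max_\alpha|X_{j\alpha}-X_{j1}|\le2Lh$. Let $M$ count the indices $j$ satisfying this inequality. Because $\varphi$ is bounded with compact support, $EM=O(nh^{d-1})$. By the Cauchy–Schwarz inequality, $\sum_jq_j^2\ge\rho^2/M$.

A normal variable with standard deviation $s$ falls in $[-\delta,\delta]$ with probability at most $\delta/s$, whatever its mean. So for every $R>0$,

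$$P\Big\{\Omega_n,\ \sqrt{nh_1}\,|\widehat g_1(x)-g_1(x)|\le R\Big\}\le\frac{R\,E\sqrt M}{\sigma_0|\rho|\sqrt{nh_1}}=O\Big(\sqrt{h^{d-1}/h_1}\Big).$$

This tends to zero because $d\ge2$ and $h/h_1\to0$. Since $P(\Omega_n)\to1$, the theorem follows. ∎
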